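# A Short Derivation of the Bias and Variance of Local Polynomial Variance-Function Estimators

Claude

*Autonomous unpublished manuscript*

Ruppert, Wand, Holst, and Hössjer (1997) stated that a local polynomial smooth of squared residuals has the same leading conditional bias and variance as a smooth of the squared errors. An elementary, self-contained proof is given, in which one variance inequality replaces the exact covariance calculation. The setting is an interior point of an iid design with positive density, under the original smoothness and bandwidth conditions. The kernel is bounded, symmetric, compactly supported, and positive at 0. The variance formula is proved for all polynomial degrees, and the bias formula for every pair of degrees for which it is true. The remaining pairs all have an even second degree. For each of them we give a counterexample, together with a bandwidth condition that restores the formula.

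KEY WORDS: Adaptivity; Equivalent kernel; Heteroscedasticity; Local dependence; Squared residuals.

When the scatter about a regression curve changes with the predictor, it is natural to fit the curve and then smooth the squared residuals. One would like to treat these as if they were the squared errors, so that ordinary bandwidth selectors can be used. The justification is theorem 2 of Ruppert, Wand, Holst, and Hössjer (1997), hereafter RWHH, which is the main result of their article.

Their argument has three stages. An identity for generalized cumulants gives the exact covariance matrix of the estimator as a sum of five terms involving Hadamard products. Asymptotics for smoother matrices are then drawn from Ruppert and Wand (1994). Finally, the covariance is multiplied out and its dominant terms are identified, a step that is only outlined.

We avoid the covariance matrix altogether. Given the design, a fitted value is independent of all but about $nh_1$ of the others, where $h_1$ is the bandwidth for the mean, and its variance is of order $(nh_1)^{-1}$. These two factors cancel, so consistency of the fitted mean is all that the variance formula needs. The only other ingredient is one approximation to the least squares weights, which we prove and use for both smoothers. No cumulants, uniform convergence theorems, or $U$-statistics appear.

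Section 1 defines the estimator and reviews related work. Section 2 states the theorem, including a correction that some even degrees require. Section 3 contains the counterexamples. The proofs are in the Appendix.

## 1. FORMULATION

### 1.1 The Model and the Estimator

Let $X_1,\dots,X_n$ be iid with density $f$, write $\chi=\{X_1,\dots,X_n\}$, and let $Y_i=m(X_i)+\varepsilon_i$. Given $\chi$, the errors are independent with mean 0, $\operatorname{var}(\varepsilon_i|\chi)=v(X_i)$, and $\operatorname{var}(\varepsilon_i^2|\chi)=\eta(X_i)$.

Put $z(u)=(1,u,\dots,u^p)^\top$. The local polynomial fit at $t$, with degree $p$, bandwidth $h$, and kernel $K$, gives observation $j$ the weight

$$s_j=e_1^\top\Big\{\sum_k z(u_k)z(u_k)^\top K(u_k)\Big\}^{-1}z(u_j)K(u_j),\qquad u_j=\frac{X_j-t}{h},\tag{1}$$

where $e_1=z(0)$. If the matrix is singular, the Moore–Penrose inverse is used.

Write $s_{ij}$ for these weights when $(t,p,h)=(X_i,p_1,h_1)$, and $w_j$ when $(t,p,h)=(x,p_2,h_2)$. The RWHH estimator is

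$$\hat v(x)=\frac{\sum_i w_ir_i^2}{1+\sum_i w_i\Delta_i},\qquad r_i=Y_i-\sum_j s_{ij}Y_j,\qquad \Delta_i=\sum_j s_{ij}^2-2s_{ii}.\tag{2}$$

The equivalent kernel is $K_{(p)}(u)=e_1^\top N_p^{-1}z(u)K(u)$, where $N_p=\int zz^\top K$. By Cramer's rule, this agrees with the definition in RWHH. For every polynomial $Q$ of degree at most $p$,

$$\int QK_{(p)}=Q(0),\qquad \sum_j s_jQ(u_j)=Q(0),\tag{3}$$

the second identity holding whenever the matrix in (1) is invertible. If $K$ is symmetric, then $K_{(p)}$ is even, because the $(i,j)$ entries of $N_p$ and $N_p^{-1}$ vanish when $i+j$ is odd.

### 1.2 Other Work on Smoothing Squared Residuals

Comparing squared residuals with squared errors is an established strategy; see Hall and Carroll (1989). The closest alternative to the RWHH argument that we know is that of Fan and Yao (1998). They proved asymptotic normality for local linear fits to dependent data, using uniform convergence and $U$-statistic projections. Lian (2008) obtained rates for local constant fits with functional predictors. He bounded the cross term through its conditional variance, as we do, but treated the squared fitting error by uniform convergence. Neither result gives the conditional moments for general degrees.

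The individual devices used here are also known:

- Equivalent kernels were used by Ruppert and Wand (1994), and their link with orthogonal polynomials was studied by Berlinet (1993).
- Orders of magnitude defined through moments were used by Fan (1993).
- Leverage bounds for local fits are given by Loader (1999, chap. 2).
- Inequality (A.1) is an elementary relative of the bounds of Whittle (1960).
- Counting dependent pairs is the usual way to bound the variance of a locally dependent sum.

Our contribution is their combination into a short proof, together with the correction for even degrees.

## 2. THEORY

### 2.1 Assumptions

We fix $x$ and assume the following.

**(C1)** The point $x$ is interior to the support of $f$, and $f(x)>0$. Near $x$, the functions $f$ and $\eta$ are differentiable, $m$ is $C^{p_1+2}$, and $v$ is $C^{p_2+2}$.

**(C2)** The bandwidths satisfy $h_1,h_2\to0$, $nh_1,nh_2\to\infty$, and

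$$\delta:=h_1^{2(p_1+1)}+(nh_1)^{-1}=o(h_2^{p_2+1}).$$

**(C3)** The kernel $K$ is a bounded symmetric density with compact support, taken without loss to lie in $[-1,1]$, and $K(0)>0$.

Conditions (C1) and (C2) are those of RWHH, whose formulas presuppose $f(x)>0$. They list no regularity conditions for the kernel. Boundedness, symmetry, and compact support come with the results of Ruppert and Wand (1994) on which they rely. We add $K(0)>0$ so that the fitted value at a design point is uniquely defined even when that point has few neighbors; see also Remark 3.

### 2.2 Asymptotic Bias and Variance

Let $q$ be the smallest even integer greater than $p_1$, and put $\gamma=h_1^{2q}+h_1/n$.

**Theorem 1.** Assume (C1)–(C3).

(a) For all $p_1$ and $p_2$,

$$\operatorname{var}\{\hat v(x)|\chi\}=\frac{\eta(x)}{nh_2f(x)}\int K_{(p_2)}^2+o_P\{(nh_2)^{-1}\}.$$

(b) For odd $p_2$ and all $p_1$,

$$E\{\hat v(x)-v(x)|\chi\}=h_2^{p_2+1}\frac{v^{(p_2+1)}(x)}{(p_2+1)!}\int u^{p_2+1}K_{(p_2)}+o_P(h_2^{p_2+1}).$$

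(c) For even $p_2$,

$$E\{\hat v(x)-v(x)|\chi\}=h_2^{p_2+2}\left\{\frac{v^{(p_2+1)}(x)f'(x)}{(p_2+1)!\,f(x)}+\frac{v^{(p_2+2)}(x)}{(p_2+2)!}\right\}\int u^{p_2+2}K_{(p_2)}+o_P(h_2^{p_2+2}),\tag{4}$$

provided that

$$nh_2^3\to\infty\quad\text{and}\quad\gamma=o(h_2^{p_2+2}).\tag{5}$$

Condition (5) follows from (C2) when $p_2\ge2$, $p_1$ is even, and $p_1\le p_2$.

RWHH stated (4) without (5). The next result shows that Theorem 1 recovers their statement for every pair of degrees for which it is true.

**Theorem 2.** Let $p_2$ be even, and suppose that $p_1$ is odd, or $p_1>p_2$, or $p_1=p_2=0$. For every kernel satisfying (C3), there are a model and bandwidths satisfying (C1) and (C2) for which (4) is false.

*Remark 1.* Condition (C2) makes the effect of estimating $m$ small relative to $h_2^{p_2+1}$, whereas (4) claims accuracy $o_P(h_2^{p_2+2})$. In addition, when $p_2=0$, random imbalance in the design can dominate the bias. The two parts of (5) address these two problems.

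*Remark 2.* The practical advice of RWHH is unaffected. Their recommended choice $p_2=1$ falls under (b). For even $p_2$, (5) holds at the usual optimal rates $h_1\asymp n^{-1/(2q+1)}$ and $h_2\asymp n^{-1/(2p_2+5)}$.

## 3. EXAMPLES

In both examples, $f$ is uniform on $[-1,1]$, $x=0$, and the errors are normal. In each, (4) would give a conditional bias of $o_P(h_2^{p_2+2})$. The assertions below are verified in Section A.2.

### 3.1 Bias Inherited From the Mean

Let $p_2$ be even, and let $p_1$ be odd or greater than $p_2$. Take $m(t)=t^q$, $v\equiv1$, $h_2=1/\log n$, and $h_1^{2q}=h_2^{p_2+2}$. The conditional bias is $\{c^2+o_P(1)\}h_2^{p_2+2}$, where $c=\int u^qK_{(p_1)}\neq0$.

### 3.2 Bias From Imbalance in the Design

Let $p_1=p_2=0$. Take $m\equiv0$, $v(t)=2+t$, and $h_1=h_2=n^{-2/5}$. Then $n^{7/10}$ times the conditional bias has a nondegenerate normal limit, although $h_2^2=n^{-4/5}$.

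## APPENDIX: PROOFS OF THEOREMS

### A.1 Proof of Theorem 1

Throughout, $n$ is large and $C$ is a constant that may change from line to line. Only observations in a shrinking neighborhood of $x$ matter. There, by (C1), the fourth moments $\eta+v^2$ are bounded and $|f(y)-f(x)|\le C|y-x|$.

Write $r_i=\varepsilon_i-d_i$, where

$$d_i=b_i+\sum_j s_{ij}\varepsilon_j,\qquad b_i=\sum_j s_{ij}m(X_j)-m(X_i).$$

Also put $a_i=\sum_j s_{ij}^2$ and $n_i=\#\{k:|X_k-X_i|\le2h_1\}$. The first lemma bounds the cost of replacing errors by residuals.

**Lemma 1.**

$$\operatorname{var}\Big\{\sum_i w_i(r_i^2-\varepsilon_i^2)\Big|\chi\Big\}\le C\sum_i w_i^2(1+n_ia_i)(a_i+b_i^2).$$

*Proof.* Condition on $\chi$. For any coefficients,

$$\operatorname{var}\Big(\sum_j c_j\varepsilon_j+\sum_{j,k}c_{jk}\varepsilon_j\varepsilon_k\Big)\le C\Big(\sum_j c_j^2+\sum_{j,k}c_{jk}^2\Big),\tag{A.1}$$

because each of the three sums $\sum c_j\varepsilon_j$, $\sum c_{jj}\varepsilon_j^2$, and $\sum_{j<k}(c_{jk}+c_{kj})\varepsilon_j\varepsilon_k$ has uncorrelated terms. Now $r_i^2-\varepsilon_i^2=d_i^2-2\varepsilon_id_i$, and (A.1) gives

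$$\operatorname{var}\Big(\sum_i w_i\varepsilon_id_i\Big)\le C\sum_i w_i^2(a_i+b_i^2),\qquad \operatorname{var}(d_i^2)\le Ca_i(a_i+b_i^2).$$

If $|X_i-X_k|>2h_1$, then $d_i$ and $d_k$ involve disjoint sets of errors and are independent. Bounding each remaining covariance by the average of the two variances gives

$$\operatorname{var}\Big(\sum_i w_id_i^2\Big)\le\sum_i n_iw_i^2\operatorname{var}(d_i^2).$$

These bounds together prove the lemma. ∎

It remains to find the size of the weights. Let $J=\{i:|X_i-x|\le h_2\}$, so that $w_i=0$ for $i\notin J$. Write $U_i=O_*(c_n)$ if, for every $k$,

$$E(|U_i|^k\,|\,X_i)\le C_kc_n^k\quad\text{whenever } i\in J,$$

with $C_k$ not depending on $n$, $i$, or $X_i$. These orders add and multiply in the usual way, by the Minkowski and Cauchy–Schwarz inequalities.

**Lemma 2.** Put $\lambda=nhf(x)$ and $\rho=h+h_2+(nh)^{-1/2}$. If $(t,p,h)=(X_i,p_1,h_1)$, then for fixed $k\ge0$ and $l=1,2$,

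$$\#\{j:|u_j|\le2\}=O_*(\lambda),\qquad \max_j|s_j|=O_*(\lambda^{-1}),$$

$$\lambda^{l-1}\sum_j s_j^lu_j^k=\int u^kK_{(p)}^l+O_*(\rho),$$

and (3) always holds. If $(t,p,h)=(x,p_2,h_2)$, the same estimates hold with $O_P$ in place of $O_*$, and (3) holds with probability tending to 1.

*Proof.* Take $t=X_i$ and condition on it. For bounded $g$ vanishing outside $[-2,2]$, we claim that

$$A(g):=\frac1\lambda\sum_j g(u_j)=\int g(u)\frac{f(t+hu)}{f(x)}\,du+O_*(\lambda^{-1/2})=\int g+O_*(\rho).\tag{A.2}$$

The variables $\xi_j=\lambda^{-1/2}\{g(u_j)-Eg(u_j)\}$ are independent, with $|\xi_j|\le1$ and $\sum E\xi_j^2\le C$. Because $e^y\le1+y+y^2$ for $|y|\le1$, we have $E\exp(\pm\sum\xi_j)\le e^C$, so every moment of $\sum\xi_j$ is bounded. Also, $EA(g)$ differs from the first integral by $O(\lambda^{-1})$, on account of the term $j=i$. This proves (A.2).

Let $M=A(zz^\top K)$, and let $G$ be the event that $M$ lies in a fixed small ball about the positive definite matrix $N_p$, on which inversion is Lipschitz. By the first expansion in (A.2) and Markov's inequality, $P(G^c)=O(\lambda^{-k})$ for every $k$. On $G$,

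$$|\lambda s_j-K_{(p)}(u_j)|=|e_1^\top(M^{-1}-N_p^{-1})z(u_j)K(u_j)|\le C\|M-N_p\|.$$

To handle $G^c$, let $H$ be the orthogonal projection onto the space of vectors $\{K(u_j)^{1/2}Q(u_j)\}_j$ with $\deg Q\le p$. Because $u_i=0$, (1) reads $s_j=\{K(u_j)/K(0)\}^{1/2}H_{ij}$. Hence, for every design, (3) holds and $|s_j|\le C$. The left side of the last display is therefore at most $C\lambda$ on $G^c$, and $\lambda1_{G^c}=O_*(\lambda^{-1})$. Thus

$$\max_j|\lambda s_j-K_{(p)}(u_j)|=O_*(\rho).\tag{A.3}$$

The first assertion is (A.2) with $g=1_{[-2,2]}$, and the second follows from (A.3). Because $s_j=0$ for $|u_j|>1$, the sum in the third equals $A(u^kK_{(p)}^l)+O_*(\rho)$, and (A.2) applies again. For $t=x$, use the same argument without conditioning and discard $G^c$. ∎

*Remark 3.* The assumption $K(0)>0$ was needed only on $G^c$. It can be dropped if $nh_1\ge n^\alpha$ for some $\alpha>0$, because $G$ then occurs for all $i\in J$ simultaneously with probability tending to 1.

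We record two consequences of Lemma 2. First, $\max_i|w_i|=O_P\{(nh_2)^{-1}\}$, and $U_i=O_*(c_n)$ implies $E\sum_{i\in J}|U_i|\le Cnh_2c_n$. By Markov's inequality,

$$U_i=O_*(c_n)\quad\Longrightarrow\quad\sum_i w_iU_i=O_P(c_n),\qquad\sum_i w_i^2U_i=O_P\{c_n/(nh_2)\}.\tag{A.4}$$

Second, $a_i$ and $\Delta_i$ are $O_*\{(nh_1)^{-1}\}$, whereas $n_ia_i$ and $\sum_j|s_{ij}|$ are $O_*(1)$. From here on, let $\rho=h_1+h_2+(nh_1)^{-1/2}$. Taylor expansion of $m$ about $X_i$, with (3), gives

$$b_i=h_1^{p_1+1}\left\{\frac{m^{(p_1+1)}(X_i)}{(p_1+1)!}\int u^{p_1+1}K_{(p_1)}+O_*(\rho)\right\}.\tag{A.5}$$

In particular, $a_i+b_i^2=O_*(\delta)$. By (A.4), the denominator of (2), which depends only on $\chi$, is $1+O_P(\delta)$.

**The variance.** Lemma 2 and the continuity of $\eta$ give

$$\operatorname{var}\Big(\sum_i w_i\varepsilon_i^2\Big|\chi\Big)=\sum_i w_i^2\eta(X_i)=\frac{\eta(x)\int K_{(p_2)}^2+o_P(1)}{nh_2f(x)}.$$

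By Lemma 1 and (A.4), $\sum w_i(r_i^2-\varepsilon_i^2)$ has conditional variance $O_P\{\delta/(nh_2)\}$. Because $\delta\to0$, part (a) follows from the Cauchy–Schwarz inequality.

**The bias.** Write $v_i=v(X_i)$. Then $E(r_i^2|\chi)=v_i+b_i^2+\sum_j s_{ij}^2v_j-2s_{ii}v_i$. With probability tending to 1 we have $\sum w_i=1$, and hence

$$\Big(1+\sum_i w_i\Delta_i\Big)E\{\hat v(x)-v(x)|\chi\}=\sum_i w_i\{v_i-v(x)\}+\sum_i w_iR_i,\tag{A.6}$$

where

$$R_i=b_i^2+\sum_j s_{ij}^2(v_j-v_i)+\Delta_i\{v_i-v(x)\}.$$

Each of these three terms is $O_*(\gamma+\delta h_2+\delta^2)$:

1. By (A.5), $b_i^2=O_*(h_1^{2q})$ for odd $p_1$. For even $p_1$ the integral vanishes, so $b_i^2=O_*(h_1^{2p_1+2}\rho^2)=O_*(h_1^{2q}+\delta h_2^2+\delta^2)$.
2. The second term is $h_1v'(X_i)\sum_j s_{ij}^2u_j+O(h_1^2a_i)$, which is $O_*(\rho/n)$ because $\int uK_{(p_1)}^2=0$. Here $\rho/n\le h_1/n+\delta h_2+\delta(h_1/n)^{1/2}\le 2h_1/n+\delta h_2+\delta^2$.
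3. The third term is $O_*(\delta h_2)$.

Therefore, by (A.4) and (C2),

$$\sum_i w_iR_i=O_P(\gamma)+o_P(h_2^{p_2+2}).\tag{A.7}$$

Now write $p=p_2$, $h=h_2$, and $u_i=(X_i-x)/h$. Taylor expansion of $v$ about $x$, with (3) and $\sum|w_i|=O_P(1)$, gives

$$\sum_i w_i\{v_i-v(x)\}=\sum_{k=p+1}^{p+2}\frac{v^{(k)}(x)}{k!}h^k\sum_i w_iu_i^k+o_P(h^{p+2}).\tag{A.8}$$

By Lemma 2, $\sum w_iu_i^k=\int u^kK_{(p)}+o_P(1)$. Because $\gamma\le\delta=o(h^{p+1})$, part (b) follows from (A.6)–(A.8).

For even $p$, the sum with $k=p+1$ is needed to one more order. Let $Q$ be the $L^2(K)$ projection of $u^{p+1}$ onto the polynomials of degree at most $p$, and put $\pi(u)=u^{p+1}-Q(u)$. Then $\int z\pi K=0$. The first expansion in (A.2) at $t=x$, with $nh^3\to\infty$, therefore gives

$$A(z\pi K)=h\frac{f'(x)}{f(x)}\int uz\pi K+o_P(h).$$

By symmetry $Q$ is odd, so $Q$ and $uQ$ both have degree at most $p$ and vanish at 0. Applying (3) to each, and using $M^{-1}=N_p^{-1}+o_P(1)$, we obtain

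$$\sum_i w_iu_i^{p+1}=\sum_i w_i\pi(u_i)=e_1^\top M^{-1}A(z\pi K)=h\frac{f'(x)}{f(x)}\int u^{p+2}K_{(p)}+o_P(h).$$

With (A.6)–(A.8), this proves (4) under (5).

Finally, suppose that $p_2\ge2$, $p_1$ is even, and $p_1\le p_2$. Then $n^{-1}\le\delta=o(h_2^3)$. Also $h_1^{2(p_1+1)}=o(h_2^{p_1+1})$, so $h_1^2=o(h_2)$ and $\gamma=h_1^2\delta=o(h_2^{p_2+2})$. Thus (5) holds. ∎

### A.2 Proof of Theorem 2

Consider the example of Section 3.1. Condition (C2) holds because $h_1$ is a power of $1/\log n$ and $(p_1+1)(p_2+2)>q(p_2+1)$ for the degrees in question. Expanding $(X_i+h_1u_j)^q$ and using (3) and Lemma 2, we get

$$b_i=h_1^q\{c+O_*(\rho)\}.$$

For even $p_1$ the expansion includes the term $qX_ih_1^{q-1}\sum_j s_{ij}u_j^{q-1}=O_*(h_2h_1^{q-1}\rho)$, which is absorbed because $h_2\le h_1$ in that case. Because $v$ is constant, $R_i=b_i^2$. By (A.4) and (A.6), the bias is $\{c^2+o_P(1)\}h_2^{p_2+2}$.

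To see that $c\ne0$, let $\pi$ be the monic polynomial of degree $q$ that is orthogonal in $L^2(K)$ to all polynomials of lower degree. It is even, so $u^q-\pi$ has degree at most $q-2\le p_1$. Because $\int\pi K_{(p_1)}=0$, (3) gives $c=-\pi(0)$. If $\pi(0)=0$, then $\pi/u^2$ would be a polynomial of lower degree, and orthogonality would force $\int\pi^2u^{-2}K=0$, which is impossible.

In the example of Section 3.2, write $h=n^{-2/5}$. Then $\delta=O(n^{-3/5})=o(h)$, so (C2) holds, and $\gamma=o(h^2)$. By (A.7), the right side of (A.6) is

$$hA(uK)/A(K)+o_P(h^2).$$

Here $A(K)\to1$ in probability. By the Lindeberg central limit theorem, $\lambda^{1/2}A(uK)$ converges in distribution to $N(0,\int u^2K^2)$. Because $h\lambda^{-1/2}=\sqrt2\,n^{-7/10}$, the assertion follows. The two examples cover all the listed pairs of degrees. ∎
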